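# Kernel Ridge Regression Can Miss Super Fast Rates at Every Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hard margin condition, discrete prediction problems can be learned with an exponentially small excess risk. Cabannes, Bach and Rudi proved this for nearest neighbors, and for kernel ridge regression provided that some regularization parameter makes the bias uniformly smaller than the margin. We show that no choice of continuous kernel removes this proviso. For every such kernel, we build a problem with a hard margin and a continuous conditional law on which nearest neighbors converge exponentially, while ridge regression misses any prescribed rate $o(1/n)$, even if an oracle selects the regularization after seeing the data. This holds for all nontrivial finite losses in dimension $d\ge3$, and for multiclass and multilabel losses in dimension two. It is false in dimension one. Outside dimension one, the Sobolev smoothness beyond which exponential rates return is exactly $d/2$. For the Gaussian kernel, we obtain the failure on the line, with separated classes and no label noise.

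## 1 Introduction

Many learning tasks ask for a decision in a finite set, such as a class, a list of tags or a ranking. A common strategy is to estimate the conditional law of the output by least squares, and to take the decision that is best for this estimate. The estimate may be crude and the decision still exact. This is why the excess risk can decrease faster than $1/n$, a regime known as "super fast".

Cabannes et al. (2021) establish such rates for general finite losses. Under a hard margin, they obtain exponential rates for two estimators. For nearest neighbors, the hypothesis is a modulus of continuity of the conditional law. For kernel ridge regression, it is the existence of a parameter $\lambda$ whose bias is uniformly below the margin. A universal kernel approximates every continuous function uniformly, and a single good $\lambda$ is enough. One may therefore expect continuity to suffice for the second estimator too, at least with a well-designed kernel.

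We show that it does not. By fitting small fluctuations of the conditional law that have no bearing on the decision, least squares can make a wrong decision somewhere at every point of the regularization path.

### 1.1 Contributions

- Section 2 fixes the setting and collects the cases where exponential rates do hold.
- Section 3 gives the main lower bound, valid for every continuous kernel and for all values of $\lambda$ at once. It identifies the dimensions and Sobolev classes for which some kernel guarantees exponential rates. It also shows that Hölder smoothness below $(d-5)/2$ does not help the usual kernels.
- Section 4 gives a noiseless example on the line for the Gaussian kernel.

### 1.2 Related work

**Exponential rates.** In binary classification, these rates go back to Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). They were later obtained for stochastic gradient descent (Pillaud-Vivien et al., 2018), structured prediction (Cabannes et al., 2021), multiclass surrogates (Vigogna et al., 2022) and the hinge loss (Cabannes and Vigogna, 2023). The kernel results among these assume a form of good approximation by the model. We ask whether, for least squares, a choice of kernel can make such an assumption unnecessary.

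**Lower bounds.** Minimax bounds for classification (Audibert and Tsybakov, 2007; Lai et al., 2024) concern classes that are hard for all methods. Lower bounds on the squared error of kernel estimators (e.g., Li et al., 2023) do not imply wrong decisions. Our problems are easy for other methods, and do not vary with $n$, as in Antos and Lugosi (1998). We know of no earlier result excluding super fast rates for all kernels and all regularizations.

**Divergence of interpolation.** Vazquez and Bect (2010) relate the convergence of kernel interpolants of continuous functions to Lebesgue constants. These constants are bounded for some kernels on quasi-uniform nodes (Hangelbroek et al., 2010), and for the exponential kernel on the line (Song et al., 2013). Large Lebesgue constants only produce errors along a *sequence* of scales, which leaves room for a good $\lambda$ in between. We need errors at *every* scale, of the right sign, and on points of positive mass. This resembles the "strong divergence" of Erdős (1941) and Boche and Farrell (2014), which the Banach–Steinhaus theorem does not provide. Closing these gaps is the main work of this paper.

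## 2 Structured prediction under a hard margin

This section introduces the estimator and the class of problems, then recalls the positive results.

### 2.1 Setting

Let $\mathcal X=[0,1]^d$, let $\mathcal Y$ and $\mathcal Z$ be finite, and let $\ell:\mathcal Z\times\mathcal Y\to\mathbb R_+$ be a loss. Write $\ell_z=\ell(z,\cdot)\in\mathbb R^{\mathcal Y}$. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, let $g^*(x)\in\mathbb R^{\mathcal Y}$ be the law of $Y$ given $X=x$. The Bayes prediction $f^*(x)$ minimizes $\langle\ell_z,g^*(x)\rangle$. The excess risk is $\mathcal E(f)=\mathbb E[\ell(f(X),Y)-\ell(f^*(X),Y)]$.

Let $k$ be a positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal G$. Given $n$ independent samples, the estimator of Ciliberto et al. (2016) is
$$
g_{n,\lambda}=\arg\min_{g\in\mathcal G^{\mathcal Y}}\frac1n\sum_{i=1}^n\|g(X_i)-\delta_{Y_i}\|^2+\lambda\|g\|^2,\qquad f_{n,\lambda}(x)=\arg\min_{z\in\mathcal Z}\langle\ell_z,g_{n,\lambda}(x)\rangle .
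$$
Ties are broken by a fixed order on $\mathcal Z$. Any other bilinear decomposition of the loss gives the same predictor.

**Assumption 1 (Nontrivial loss).** The vectors $\ell_z$ are distinct, and no prediction is optimal for all laws on $\mathcal Y$.

**Assumption 2 (Continuous hard margin).** The map $g^*$ is continuous on $\mathcal X$, and the Bayes prediction is unique at every point of $\operatorname{supp}\rho_{\mathcal X}$.

By compactness, on the support, $g^*$ then stays at a distance $t_0>0$ from the vectors with several optimal predictions. This is the no-density separation of Cabannes et al. (2021).

The *rank* of the loss is the dimension of the span of the differences $\ell_z-\ell_{z'}$, modulo constant vectors.

**Example 1 (Ranks).** Binary classification has rank one. Classification with $m$ classes has rank $m-1$. The Hamming loss on $m$ labels has rank $m$.

### 2.2 When rates are exponential

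Let $g_\lambda$ be the population counterpart of $g_{n,\lambda}$.

**Theorem 1 (Cabannes et al., 2021, Section 5).** *If $k$ is bounded, no-density separation holds with margin $t_0$, and $\lambda>0$ satisfies $\|g_\lambda-g^*\|_{L^\infty(\rho_{\mathcal X})}<t_0$, then $\mathbb E\,\mathcal E(f_{n,\lambda})\le Ce^{-cn}$ for some $C,c>0$.*

The following facts are essentially standard (see Chaudhuri and Dasgupta, 2014, for the first). Appendix A proves them.

**Proposition 2 (Exponential rates).** *Under Assumption 2, the expected excess risk decreases exponentially for:*

1. *nearest neighbors with $\lceil cn\rceil$ neighbors, for a suitable $c>0$;*
2. *ridge regression with any small fixed $\lambda$, if $k$ is continuous and $g^*\in\mathcal G^{\mathcal Y}$;*
3. *ridge regression with any small fixed $\lambda$, if $d=1$ and $k(x,x')=e^{-|x-x'|}$.*

## 3 Lower bounds for every regularization

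This section shows how little Proposition 2 can be extended. We bound from below the oracle risk
$$
\mathcal E_n^{\rm or}=\mathbb E\Big[\inf_{\lambda>0}\mathcal E(f_{n,\lambda})\Big].
$$
Such a bound applies to fixed parameters, to schedules $\lambda_n$, and to every data-driven choice of $\lambda$.

### 3.1 Continuous conditional laws

**Theorem 3 (Failure for every kernel).** *Let the loss satisfy Assumption 1. Suppose that $d\ge3$, or that $d=2$ and the loss has rank at least two. For every continuous kernel and every sequence $a_n=o(1/n)$, there is a distribution satisfying Assumption 2, with $g^*$ in the Sobolev space $H^{d/2}$, such that*
$$
\mathcal E_n^{\rm or}\ge a_n\qquad\text{for infinitely many }n .
$$

The proof is in Appendix D. Nearest neighbors converge exponentially on the same distribution.

For $m>d/2$, the space $H^m$ is the reproducing kernel Hilbert space of a continuous kernel. Proposition 2 and Theorem 3 therefore match exactly.

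**Corollary 4 (Sharp threshold).** *Let the loss satisfy Assumption 1 and have rank at least two, and let $m\ge0$. The following are equivalent.*

- *There is a continuous kernel such that every problem satisfying Assumption 2 with $g^*\in H^m$ admits a choice of regularization with an exponential rate.*
- *Either $d=1$ or $m>d/2$.*

*The equivalence also holds for losses of rank one when $d\ne2$.*

### 3.2 Hölder conditional laws

A continuous function of $H^{d/2}$ can have a poor modulus of continuity. In high dimension, however, the failure persists with many bounded derivatives. Recall that a continuous kernel is *universal* if $\mathcal G$ is dense in $C(\mathcal X)$.

**Theorem 5 (Failure under smoothness).** *Consider classification with three classes. Let $k$ be universal, and suppose that $\mathcal G$ contains a positive $C^\infty$ function. For every $0<\beta<(d-5)/2$ and every $a_n=o(1/n)$, there is a distribution satisfying Assumption 2, with $g^*\in C^\beta$, such that $\mathcal E_n^{\rm or}\ge a_n$ for infinitely many $n$.*

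The proof is in Appendix E. The hypotheses cover the Gaussian, Laplace and Matérn kernels. Conversely, any $\beta>d/2$ suffices with a suitable Sobolev kernel. Up to an additive constant, ridge regression thus needs half a derivative per dimension, whereas nearest neighbors need none.

### 3.3 Geometric understanding

The marginal distribution is made of finite blocks of atoms, each block much lighter than the previous one. As $\lambda$ decreases, the estimator fits the blocks one after the other.

Suppose that the current fit errs at a light atom $x$. When $\lambda$ becomes small enough to fit $x$, this error disappears. We need a new error to appear before that moment.

To arrange this, we put $x$ in a block with other atoms, where $g^*$ carries a tiny perturbation that interpolation amplifies at some point $w$. In general the path through such a block is curved, and it may correct $x$ first. We choose the block as the set of support vectors of a maximum margin problem, with masses determined by the dual variables. The residual is then an eigenvector of the covariance operator of the block, so the path is a straight segment. Along this segment, the value at $w$ moves much faster than the value at $x$. The error passes from $x$ to $w$ without interruption, and we repeat the step with $w$.

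**Remark (Scope of the results).** The kernel is fixed, so methods that also tune a bandwidth are not covered. Our marginals are atomic, and the lower bounds hold along a subsequence.

Continuity of the kernel cannot be dropped. If $\iota$ is a Borel right inverse of a Peano curve, the kernel $e^{-|\iota(x)-\iota(x')|}$ reduces any dimension to case 3 of Proposition 2.

## 4 Application to the Gaussian kernel

Cabannes et al. (2021, Section 3.1) point out that deterministic labels give a hard margin, which makes exponential rates a natural goal. For the Gaussian kernel, this goal can be out of reach even with separated classes.

**Theorem 6 (Noiseless failure).** *Let $k(x,x')=e^{-\gamma(x-x')^2}$ on $[0,1]$, with any $\gamma>0$. There is a binary classification problem with deterministic labels, whose classes are at positive distance, such that $\mathcal E_n^{\rm or}\ge c/n$ for some $c>0$ and infinitely many $n$.*

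The proof, in Appendix F, uses Runge's phenomenon. The exponential kernel learns the same problem exponentially fast.

## 5 Conclusion

For kernel ridge regression, a hard margin and a continuous conditional law do not guarantee super fast rates, whatever the continuous kernel and the regularization. Three questions remain open.

- Theorem 3 does not cover losses of rank one in dimension two.
- The Hölder threshold is only located between $(d-5)/2$ and $d/2$.
- We do not know how much slower than $1/n$ the oracle risk can be.

## Appendix A. Proof of Proposition 2

**Nearest neighbors.** By compactness, there are $r,\gamma>0$ such that $\langle\ell_z-\ell_{f^*(x)},g^*(x')\rangle\ge\gamma$ whenever $x$ is in the support, $|x-x'|\le r$ and $z\ne f^*(x)$. Also by compactness, all balls of radius $r$ centered in the support have mass at least some $2c>0$.

By Chernoff's bound, the $\lceil cn\rceil$ nearest neighbors of $x$ lie in its ball, except with exponentially small probability. Conditionally on the inputs, Hoeffding's inequality then makes each wrong prediction exponentially unlikely. Both bounds are uniform in $x$.

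**Ridge regression.** Let $T_\lambda\varphi$ minimize $\|f-\varphi\|^2_{L^2(\rho_{\mathcal X})}+\lambda\|f\|^2$, and let $\Sigma$ be the covariance operator on $\mathcal G$. For $\varphi\in\mathcal G$, the function $T_\lambda\varphi=(\Sigma+\lambda)^{-1}\Sigma\varphi$ converges in $\mathcal G$, as $\lambda\to0$, to the projection of $\varphi$ on $(\ker\Sigma)^\perp$. This projection equals $\varphi$ on the support. Theorem 1 gives case 2.

In case 3, $\mathcal G=H^1$ and $2\|f\|^2=f(0)^2+f(1)^2+\int_0^1(f^2+f'^2)$. Truncating $f$ at $\pm\|\varphi\|_\infty$ increases neither term of the objective, so $\|T_\lambda\varphi\|_\infty\le\|\varphi\|_\infty$. Uniform convergence on the support therefore extends by density to all continuous $\varphi$, and Theorem 1 applies. ∎

## Appendix B. From regularization paths to lower bounds

### B.1 Notation

Except in Appendix D.1, the kernel is continuous and strictly positive definite. Rescaling it only rescales $\lambda$, so we assume $k(x,x)\le1$. Write $k_a=k(a,\cdot)$.

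For a finite set $E$, let $I_Eh=\sum_{a\in E}h(a)\,\omega^E_a$ be the interpolant of $h$ in the span of $(k_a)_{a\in E}$. On $\mathcal G$, the map $I_E$ is an orthogonal projection. The space $\mathcal G^E$ of functions vanishing on $E$ has kernel $k^E_a=k_a-I_Ek_a$, which is strictly positive definite outside $E$. We have
$$
\omega_a^E=k_a^{E\setminus\{a\}}\big/k^{E\setminus\{a\}}(a,a).\tag{1}
$$
For $A$ disjoint from $E$, put $\Lambda_A^E=\sum_{a\in A}|\omega_a^{E\cup A}|$. This is the Lebesgue function of the nodes $A$ for the kernel $k^E$.

A function $g\in\mathcal G^{\mathcal Y}$ *errs at* $x$ if $\langle\ell_z-\ell_{f^*(x)},g(x)\rangle<0$ for some $z$. This condition is open and invariant under positive scaling.

### B.2 Chains

A *chain* is a sequence of disjoint nonempty finite sets $B_0=\{p\},B_1,B_2,\dots$, each with a positive probability vector $b_j$. Let $E_j=B_0\cup\dots\cup B_j$.

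*Arc* $0$ is the single function $k_p\,g^*(p)$. For $j\ge1$, *arc* $j$ consists of $I_{E_{j-1}}g^*$ and of the functions $g=\sum_{a\in E_j}c_ak_a$ determined, for $\kappa\in[0,\infty)$, by
$$
g=g^*\ \text{ on }E_{j-1},\qquad g(a)+\kappa\,c_a/b_j(a)=g^*(a)\ \text{ for }a\in B_j.\tag{2}
$$
This system is invertible and linear in the data, so it defines arcs for any linear image of $g^*$ as well. An index $j$ is *good* if every function on arcs $0,\dots,j$ errs at some point of $E_{j+1}$.

**Lemma 7 (Chains give lower bounds).** *Let $g^*$ be a continuous conditional law with a unique Bayes prediction on the closure of a chain. There are $c>0$, a marginal carried by the chain, and integers $n_j$, each as large as we wish, such that for every good $j$,*
$$
\mathcal E^{\rm or}_{n_j}\ge c\,\min b_{j+1}/n_j .
$$
*The constant $c$ does not depend on the $n_j$.*

With infinitely many good indices, we thus obtain $\mathcal E_n^{\rm or}\ge a_n$ infinitely often, for any given $a_n=o(1/n)$.

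*Proof.* Consider a finite set with Gram matrix $K$, a diagonal matrix $\Pi$ of positive weights, and data $y$. Define the normalized ridge fit
$$
\Gamma_\lambda=(1+\lambda)\sum_ac_ak_a,\qquad c=(K+\lambda\Pi^{-1})^{-1}y=(\Pi K+\lambda)^{-1}\Pi y .
$$
It is jointly continuous in $(\lambda,\Pi,y)$ for $\lambda\in[0,\infty]$. For $\lambda\in(0,\infty]$, the last formula extends it continuously to zero weights, which amount to deleting points. The *path* is the set $\{\Gamma_\lambda:\lambda\in[0,\infty]\}$.

Let $\mathcal O_j$ be the set of functions that err somewhere in $E_{j'+1}$, where $j'$ is the first good index with $j'\ge j$. If there is none, let $\mathcal O_j$ be the whole space. These open cones increase with $j$, and $\mathcal O_j$ contains arcs $0,\dots,j$.

*Choice of weights.* Give $p$ weight $1$, and give $B_{j+1}$ the weights $b_{j+1}/n_j$. We claim that, if each $n_j$ is large enough, the path of $E_j$ with data $g^*$ lies in $\mathcal O_j$ for all $j$.

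This is clear for $j=0$. Suppose that it holds for $j$, but fails for $j+1$ along a sequence of values $n_j\to\infty$, at parameters $\lambda$. Pass to a subsequence on which $\lambda\to\lambda_\infty$ and $\lambda n_j\to\kappa$ in $[0,\infty]$.

- If $\lambda_\infty>0$, the fits converge to a point of the path of $E_j$.
- If $\lambda_\infty=0$ and $\kappa<\infty$, they converge to a solution of (2) on arc $j+1$.
- If $\lambda_\infty=0$ and $\kappa=\infty$, use $\|c\|\le\|K^{-1}\|\|y\|$. The vector $\lambda\Pi^{-1}c=y-Kc$ stays bounded, so $c\to0$ on $B_{j+1}$. The fits converge to $I_{E_j}g^*$.

Each limit lies in the open set $\mathcal O_{j+1}$, a contradiction.

We also require that $n_0\ge4$, that $n_{j+1}\ge2n_j$, and that $1/n_j$ is below all the weights of $E_j$. The total weight lies in $[1,2]$, and we normalize it to get $\rho_{\mathcal X}$.

*Sampling.* With probability at least $(1-2/n_j)^{n_j}\ge1/16$, a sample of size $n_j$ has all its inputs in $E_j$. Conditionally on this event, it is drawn from a law that does not depend on $n_j,n_{j+1},\dots$

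The estimator is the ridge fit whose weights are the empirical frequencies and whose data are the empirical conditional laws. Rescaling all weights changes the path only by positive factors. By continuity, compactness of $[0,\infty]$ and the law of large numbers, for $n_j$ large the whole empirical path lies in $\mathcal O_j$ with conditional probability at least $1/2$.

If $j$ is good, every $f_{n_j,\lambda}$ is then wrong on an atom of mass at least $\min b_{j+1}/(2n_j)$. By compactness, every wrong prediction on the chain has conditional excess loss at least some $\gamma>0$. Take $c=\gamma/64$. ∎

### B.3 Straight arcs

A function $v=\sum_{a\in B}\tau_ak_a^E$ is *aligned on $B$, given $E$,* if $\tau_av(a)>0$ for all $a\in B$.

**Lemma 8 (Shape of arcs).** *Consider the arc that adds a block $B$ to $E$, for data $h$, and let $s=I_Eh$.*

1. *If $h=s$ on $B$, the arc is $\{s\}$.*
2. *If $h=s+ve$ on $B$, where $v$ is aligned on $B$ given $E$ and $e$ is a vector, then for suitable weights the arc is the segment $\{s+\theta ve:0\le\theta\le1\}$. In particular, the arc of a singleton is a segment.*
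3. *If $h\in\mathcal G$, every function on the arc has norm at most $\|h\|$.*

*Proof.* The first point is immediate from (2).

For the second, take $b(a)=\tau_a/(Wv(a))$, where $W>0$ normalizes $b$. The function $s+\theta ve$ has coefficient $\theta\tau_ae$ at $a\in B$. It therefore solves (2) for $\theta=1/(1+\kappa W)$.

For the third, (2) gives $\|g\|^2=\sum_ac_ag(a)\le\sum_ac_ah(a)=\langle g,h\rangle$. ∎

Aligned functions come from the maximum margin problem of Boser et al. (1992).

**Lemma 9 (Maximum margin).** *Let $E$, $A$ and $\{x\}$ be disjoint and finite, let $\sigma\in\{\pm1\}^A$, and let $\eta>0$. Let $v_\sigma$ be the element of least norm of $\mathcal G^E$ such that*
$$
v(x)\ge1,\qquad\sigma_av(a)\ge\eta\quad(a\in A).
$$
*Then $v_\sigma$ is aligned on a set $B\subset A\cup\{x\}$ on which the constraints are equalities. We have $x\in B$ for at least one of $\sigma$ and $-\sigma$. We have $x\in B$ for both if $\eta\Lambda_S^E(x)<1$ for all $S\subset A$.*

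*Proof.* The problem is feasible by strict positive definiteness. The Karush–Kuhn–Tucker conditions give the first claim, with $B$ the set of nonzero multipliers.

If $x\notin B$, the same conditions show that $v_\sigma$ is the solution $v^0_\sigma$ of the problem without the constraint at $x$. Hence $v^0_\sigma(x)\ge1$. Since $v^0_{-\sigma}=-v^0_\sigma$, this cannot happen for both signs.

Moreover, $x\notin B$ implies $1\le v_\sigma(x)=\sum_{a\in B}v_\sigma(a)\omega_a^{E\cup B}(x)\le\eta\Lambda_B^E(x)$. ∎

## Appendix C. Amplification at one scale

The first lemma is the classical smoothing property of the Radon transform (Natterer, 1986).

**Lemma 10.** *Let $\Phi:\mathbb R^r\to\mathcal G$ be bounded, Borel, and zero outside the unit ball. Let $R(\theta,\zeta)$ be its integral over the hyperplane $\{u:\theta\cdot u=\zeta\}$. For every $\delta>0$, there are a unit vector $\theta$ and $|\zeta|\le1/2$ such that $G=R(\theta,\zeta+\delta)-R(\theta,\zeta-\delta)$ satisfies*
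$$
\|G\|^2=o(\delta)\ \text{ as }\delta\to0\quad(r=2),\qquad\qquad\|G\|\le C\delta\sup\|\Phi\|\quad(r=3),
$$
*where $C$ is an absolute constant.*

*Proof.* The Fourier transform of $R(\theta,\cdot)$ at $t$ is $\hat\Phi(t\theta)$. Plancherel's identity and polar coordinates give
$$
\int_{S^{r-1}}\int_{\mathbb R}\|G\|^2\,d\zeta\,d\theta=\frac4\pi\int_{\mathbb R^r}\frac{\sin^2(\delta|\xi|)}{|\xi|^{r-1}}\|\hat\Phi(\xi)\|^2\,d\xi .
$$
For $r=3$, the multiplier is at most $\delta^2$. For $r=2$, the multiplier divided by $\delta$ is at most $1$ and tends to $0$ pointwise, so dominated convergence applies. Choose a pair with $|\zeta|\le1/2$ at which $\|G\|^2$ is at most its average over such pairs. ∎

Below, dimension means topological dimension. We use three facts from Hurewicz and Wallman (1941).

- A finite union of compact sets of dimension at most one has dimension at most one.
- A compact set has dimension at most one if it has arbitrarily fine finite closed covers with no point in three sets.
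- A closed set that separates a box of $\mathbb R^d$ has dimension at least $d-1$.

**Lemma 11.** *Let $k$ be continuous and strictly positive definite on a compact set $Q\subset\mathbb R^d$ of dimension at least two. Then its Lebesgue functions $\Lambda_A(w)$ are unbounded over finite $A\subset Q$ and $w\in Q$.*

*Proof.* By the first fact, there are $a_0\in Q$ and a compact $Q'\subset Q$ of dimension at least two on which $f_0=k_{a_0}$ is positive. The functions $F_a=k_a/f_0$, for $a\in Q'$, separate the points of $Q'$, because $2\times2$ Gram matrices are invertible.

We claim that some image $(F_a,F_{a'})(Q')$ has nonempty interior. The argument is in the spirit of Nöbeling's projection theorem. Suppose that none has, and fix $\varepsilon>0$. By compactness, there are finitely many of these functions, $F_1,\dots,F_m$, and $\delta>0$, such that points at distance at least $\varepsilon$ differ by more than $\delta$ in some $F_l$.

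By Baire's theorem, there are offsets $t_l$ such that $(t_l+\delta\mathbb Z)\times(t_{l'}+\delta\mathbb Z)$ misses $(F_l,F_{l'})(Q')$ for all $l\ne l'$. Consider the closed cubes of the grid of $\mathbb R^m$ with these offsets. Their preimages cover $Q'$ and have diameter at most $\varepsilon$. The image of each point lies on at most one grid hyperplane, so no point lies in three preimages. This contradicts the second fact.

After an affine change, we get combinations $f_1,f_2$ of $k_{a_0},k_a,k_{a'}$ such that the image of $(f_1,f_2)/f_0$ contains the unit disc. For $|u|\le1$, let $\alpha(u)\in Q'$ be the lexicographically smallest preimage of $u$. This map is Borel.

Apply Lemma 10 to $\Phi(u)=k_{\alpha(u)}/f_0(\alpha(u))$, with $\delta\le1/4$, and put $f=\theta_1f_1+\theta_2f_2-\zeta f_0$. Then $\langle f,\Phi(u)\rangle=\theta\cdot u-\zeta$. The two chords defining $G$ are longer than $1$, so $\langle f,G\rangle\ge2\delta$.

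The vector $G$ lies in the closed span of the sections $k_b$ with $b\in Q'$ and $|f(b)|\le\delta\max_{Q'}f_0$. Hence some finite set $A$ of such points satisfies $\|I_Af\|\ge\delta/\|G\|$. Since $f$ is a combination of three sections with bounded coefficients,
$$
\frac{\delta^2}{\|G\|^2}\le\langle f,I_Af\rangle\le C\max_{w\in\{a_0,a,a'\}}|I_Af(w)|\le C'\delta\max_{w\in Q}\Lambda_A(w).
$$
Finally, $\delta/\|G\|^2\to\infty$ as $\delta\to0$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Degenerate kernels

Under Assumption 1, laws with a unique optimal prediction are dense. So there are laws $\mu_0,\mu_1$ with distinct unique optimal predictions $z_0,z_1$, and we may assume that $z_0$ wins ties against $z_1$.

Suppose that $k$ is not strictly positive definite. Then $\sum_{a\in A}c_ak_a=0$ for a finite set $A$, with all $c_a\ne0$ and some $c_a<0$. Take $\rho_{\mathcal X}$ uniform on $A$. Take $g^*$ smooth, equal to $\mu_0$ where $c_a>0$ and to $\mu_1$ where $c_a<0$.

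The function $h=\langle\ell_{z_1}-\ell_{z_0},g_{n,\lambda}\rangle$ belongs to $\mathcal G$, so $\sum_ac_ah(a)=0$. If all predictions on $A$ were correct, this sum would be negative. Thus $\mathcal E_n^{\rm or}$ is bounded below by a positive constant.

### D.2 The hand-over

From now on $k$ is strictly positive definite.

**Lemma 12 (Hand-over).** *Let $d\ge2$. Let $E$ be finite, let $x\notin E$, and let $V\subset(0,1)^d$ be an open neighborhood of a point $y\in E$. Let $0<\varepsilon<1<M$. There are disjoint finite sets $A_0,S\subset V\setminus(E\cup\{x\})$, a point $w\in V$, and a function $v$ aligned on $S\cup\{x\}$ given $E\cup A_0$, such that*
$$
v(x)=1,\qquad|v|\le\varepsilon\ \text{ on }S,\qquad|v(w)|\ge M .
$$
*If $d\ge3$, we can moreover require $v(w)\le-M$.*

*Proof.* **Step 1: a place for the new atoms.** We look for $A_0$, a number $0<\eta\le\varepsilon$, and a compact set $Q\subset V$ of dimension at least two. Writing $E'=E\cup A_0$ and $\psi=\omega_x^{E'\cup\{x\}}$, we want:

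- (a) $Q$ is disjoint from $E'\cup\{x\}$, and $|\psi|\le\eta/2$ on $Q$;
- (b) if $d\ge3$, then $\eta\Lambda_S^{E'}(x)<1$ for all finite $S\subset Q$.

If $d=2$, take $A_0=\emptyset$ and $\eta=\varepsilon$. Since $\psi(y)=0$, a small square near $y$ will do.

If $d\ge3$, take an open cube $U\subset V\setminus(E\cup\{x\})$ so small that some $f_0\in\mathcal G^E$ is at least $1$ on $U$. For finite $A\subset U$, let $\gamma_A$ be the restriction of $k_x^{E\cup A}$ to $U$. There are two cases.

*Case 1: some $\gamma_{A_0}$ vanishes identically or takes both signs.* Take a closed box in $U\setminus A_0$. If both signs occur, choose it to contain points of both signs, by thickening a segment that avoids $A_0$. Let $Q$ be the zero set of $\gamma_{A_0}$ in this box. It is the whole box or separates it, so it has dimension at least $d-1\ge2$.

Since $k^{E'}(x,\cdot)$ vanishes on $Q$, we have $\psi=0$ on $Q$ and $\Lambda_S^{E'}(x)=0$ for $S\subset Q$. Take $\eta=\varepsilon$.

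*Case 2: every $\gamma_A$ is nonzero and is either nonnegative or nonpositive.* Its sign is then locally constant in $A$. The configurations of $N$ distinct points of $U$ form a connected space, so the sign depends only on $|A|$.

By (1), the numbers $\omega_a^{E\cup A}(x)$, for $a\in A$, are all nonnegative or all nonpositive. Therefore
$$
\Lambda_A^E(x)\le|I_{E\cup A}f_0(x)|\le\|f_0\| .
$$
Take $A_0=\{y'\}$ for any $y'\in U$, and $\eta<\min(\varepsilon,1/\|f_0\|)$. Since $\psi(y')=0$, a small cube $Q\subset U\setminus\{y'\}$ near $y'$ satisfies (a). Property (b) follows from $\Lambda_S^{E'}(x)\le\Lambda^E_{S\cup\{y'\}}(x)$.

**Step 2: the aligned function.** Apply Lemma 11 to $k^{E'\cup\{x\}}$ on $Q$. It gives a finite $A\subset Q$ and $w\in Q$ such that the numbers $\omega_a=\omega_a^{E'\cup\{x\}\cup A}(w)$ satisfy $\sum_{a\in A}|\omega_a|\ge2(M+1)/\eta$. Choose signs $\sigma_a$ with $\sigma_a\omega_a=|\omega_a|$.

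For $\epsilon=\pm1$, let $v=v_{\epsilon\sigma}$ be given by Lemma 9 with $E'$ in place of $E$. The function $v-\psi$ is a combination of sections centered in $E'\cup\{x\}\cup A$, and it vanishes on $E'\cup\{x\}$. By (a),
$$
\epsilon\,(v-\psi)(w)=\sum_{a\in A}|\omega_a|\,\epsilon\sigma_a\,(v-\psi)(a)\ge\frac\eta2\sum_{a\in A}|\omega_a|\ge M+1 .
$$
So $\epsilon v(w)\ge M$. By Lemma 9, the point $x$ belongs to $B$ for some $\epsilon$. When $d\ge3$, property (b) allows $\epsilon=-1$. Put $S=B\setminus\{x\}$. ∎

### D.3 Reduction to one or two scores

Put $q=1$ if $d\ge3$, and $q=2$ if $d=2$. Call $e\in\mathbb R^q$ *admissible* if it is positive ($q=1$), or if its two coordinates are nonzero and of opposite signs ($q=2$).

Let $z_0$ be the unique optimal prediction for some law. The laws for which $z_0$ is optimal form a full-dimensional proper polytope in the simplex. In its interior, $z_0$ is the unique optimum. Pick $\mu$ of full support in the relative interior of a facet. Near $\mu$, the polytope is $\{\langle L_1,\cdot\rangle\ge0\}$ for some nonconstant $L_1=\ell_{z_1}-\ell_{z_0}$.

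If $q=2$, the rank assumption gives $L_2=\ell_{z_2}-\ell_{z_0}$ such that $\mathbf 1,L_1,L_2$ are independent. Write $L\nu=(\langle L_i,\nu\rangle)_{i\le q}$. There is a linear map $T$ from $\mathbb R^q$ to the vectors of sum zero with $LT=\mathrm{Id}$.

Let $e_0=1$ if $q=1$, and $e_0=(1,-1)$ if $q=2$. For a small $\varepsilon>0$, take $\mu_0=\mu+\varepsilon Te_0$. Take $\mu_1$ with a unique optimal prediction, very close to $\mu-\varepsilon Te_0$. Then:

- both laws have full support;
- $z_0$ is the unique optimum for $\mu_0$;
- $\langle L_1,\mu_1\rangle<0$, and $L(\mu_0-\mu_1)$ is admissible.

Fix $\eta_0>0$ so small that adding $T\Delta$, with $|\Delta|\le\eta_0$, keeps the segment $[\mu_0,\mu_1]$ in the simplex and preserves the unique optima at its ends.

We work with the scores $h=Lg^*$. At a point where $f^*=z_0$, a function $g$ errs as soon as $Lg$ has a negative coordinate.

### D.4 Construction of the chain

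**Start.** Take distinct interior points $p,y$. Put $B_0=\{p\}$, $B_1=\{y\}$, $g^*(p)=\mu_1$ and $g^*(y)=\mu_0$. On arc 1, all scores equal $L\mu_1$ at $p$. So for $x\ne p$ on the segment $[p,y]$, close enough to $p$, the first score is negative at $x$ on arcs 0 and 1, and $L\mu_0-I_{\{p,y\}}h(x)$ is admissible.

Let $\Omega\subset(0,1)^d$ be convex and open, with $x,y\in\Omega$ and $p\notin\bar\Omega$. Let $\chi:\mathcal X\to[0,1]$ be smooth, with $\chi(p)=1$ and $\chi=0$ on $\Omega$. We will take
$$
g^*=\chi\mu_1+(1-\chi)\mu_0+T\sum_{i\ge1}\Delta_i,\qquad\|\Delta_i\|_\infty\le2^{-i}\eta_0,\quad\|\Delta_i\|_{H^{d/2}}\le2^{-i},\tag{3}
$$
with smooth corrections $\Delta_i$ supported in $\Omega$. All further atoms will lie in $\Omega$. Hence Assumption 2 holds, $g^*\in H^{d/2}$, and $f^*=z_0$ on $\Omega$.

**Stage $i$.** We are given the atoms $E$ chosen so far, the current scores $h$, their interpolant $s=I_Eh$, and a point $x\in\Omega\setminus E$ such that
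$$
s(x)\text{ has a negative coordinate},\qquad e=h(x)-s(x)\text{ is admissible}.\tag{4}
$$
Choose $\theta_0\in(0,1)$ such that $s(x)+\theta e$ has a negative coordinate for all $\theta\in[0,\theta_0]$.

Let $\varepsilon<1$ satisfy $(1+|e|)\varepsilon\le2^{-i}\eta_0$. Since $h(y)=s(y)$, we have $|h-s|\le\varepsilon$ on a neighborhood $V\subset\Omega$ of $y$. Apply Lemma 12 with a large $M$, and set
$$
\Delta_i=\sum_{a\in A_0\cup S}\big(s(a)+v(a)e-h(a)\big)\chi_a .
$$
Here the $\chi_a$ are smooth, take values in $[0,1]$, satisfy $\chi_a(a)=1$, and have disjoint supports in $\Omega\setminus(E\cup\{x\})$.

The $H^{d/2}$ norms of the $\chi_a$ can be made arbitrarily small. Indeed, the shrinking dilates of a bump are bounded in $H^{d/2}$ and tend weakly to zero. By Mazur's lemma, some convex combinations of them tend to zero in norm. So the bounds in (3) can be met.

Append the block $A_0$, if it is nonempty, and then the block $S\cup\{x\}$. The new scores $h'=h+\Delta_i$ equal $s+ve$ on $E$ and on both blocks. By Lemma 8, the first arc is $\{s\}$, which errs at $x$. With suitable weights, the second arc is $\{s+\theta ve:0\le\theta\le1\}$.

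For $\theta\le\theta_0$, this arc errs at $x$. For $\theta\ge\theta_0$, it errs at $w$ if $M$ is large, because $s$ is bounded and $v(w)e$ has a coordinate below $-M\min_l|e_l|$. When $q=1$, this uses $v(w)\le-M$. When $q=2$, either sign of $v(w)$ works.

The point $w$ is not yet an atom, since $|v|\le1$ on all atoms. The scores $h'$ are bounded independently of $M$, so $h'(w)-s(w)-v(w)e$ is admissible for $M$ large. Thus (4) holds at the next stage, with $w$ in place of $x$.

**Conclusion.** Later corrections vanish at all earlier atoms, so they do not change earlier arcs. At each stage, the index just before the block $S\cup\{x\}$ is good. Lemma 7 completes the proof. ∎

## Appendix E. Proof of Theorem 5

The corrections of Appendix D cancel the residual $h-s$, which is small but may not be smooth. Here we put the new atoms where this residual vanishes, and we keep them well separated.

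**Reduction.** Let $\varphi\in\mathcal G$ be positive and smooth, scaled so that $\|\varphi\|\le1/8$. For a function $t$ with $|t|\le1/4$, consider the conditional law on the classes $0,1,2$ given by
$$
g^*=\Big(\frac{1+2\varphi}3,\ \frac{1-\varphi}3-t,\ \frac{1-\varphi}3+t\Big).
$$
Then $g^*_0-g^*_1=\varphi+t$ and $g^*_0-g^*_2=\varphi-t$, so $\varphi$ and $t$ are linear images of $g^*$. By Lemma 8, the $\varphi$-component of any arc $j\ge1$ is bounded by $1/8$. At a point where $|t|<\varphi$, such an arc therefore errs as soon as its $t$-component exceeds $1/8$ in absolute value.

**Start.** Take $B_0=\{p\}$, $B_1=\{y\}$, $t(p)=1/4$ and $t(y)=0$. Choose $x$ on $[p,y]$ so close to $p$ that the $t$-component of arc 1 exceeds $1/8$ at $x$. Take $\Omega$ and $\chi$ as in Appendix D.4, and start from $t=\chi/4$. Arc 0 also errs at $x$, since $k_p(x)>0$ and $t(p)>\varphi(p)$.

Put $E=\{p,y\}$ and $s=I_Et$. Pick $y'\ne y$ so close to $y$ that $|s(y')|<\frac14\min\varphi$. Add to $t$ a smooth bump of height $\frac14\min\varphi$ at $y'$, supported in $\Omega\setminus\{x,y\}$. We obtain
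$$
x\in\Omega\setminus E,\qquad|s(x)|>1/8,\qquad t-s\text{ takes both signs in }\Omega.\tag{5}
$$
Each stage will preserve (5) and add to $t$ a correction supported in $\Omega$, with arbitrarily small $C^\beta$ norm. We make these norms sum to at most $\frac14\min\varphi$. Then $|t|\le\frac12\min\varphi$ on $\Omega$, Assumption 2 holds, and $g^*\in C^\beta$.

Within a stage, we use three large parameters, chosen in the order $D$, $M$, $m$, with $m$ an integer. Put
$$
N=m^{d-5},\qquad\delta=DN^{-1/2},\qquad\eta=M\delta .
$$
Constants $c,C>0$ may depend on the stage, but not on these parameters.

**Step 1: points with zero residual.** By (5), there is a thin box $Q\subset\Omega\setminus(E\cup\{x\})$, with affine coordinates $\xi\in[-2,2]^d$, such that $t-s$ has opposite signs on the faces $\xi_5=\pm2$.

By universality, there are finite combinations $f_0,\dots,f_4$ of sections centered in $Q\cup E\cup\{x\}$ such that:

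- they vanish on $E$;
- their values at $x$ are $0,0,0,0,1$;
- on $Q$, they are within $1/4$ of $1,\xi_1,\dots,\xi_4$ respectively.

Fixing $(\xi_6,\dots,\xi_d)$ on a regular grid of $N$ points gives $N$ slices of $Q$, at mutual distances at least $c/m$. By the Poincaré–Miranda theorem, for every $u$ in the unit ball of $\mathbb R^3$, slice $i$ contains a point where
$$
(f_1,f_2,f_3)=f_0\,u,\qquad f_4=0,\qquad t=s .
$$
Let $\alpha_i(u)$ be the lexicographically smallest such point, and put $\Phi_i(u)=k_{\alpha_i(u)}/f_0(\alpha_i(u))$.

**Step 2: labels.** Apply Lemma 10 to $\Phi=N^{-1}\sum_i\Phi_i$, and put $f=\theta\cdot(f_1,f_2,f_3)-\zeta f_0$. Independently for each $i$, draw a uniform sign $\sigma_i$, and then a uniform point $u_i$ of the disc $\{|u|\le1,\ \theta\cdot u=\zeta+\sigma_i\delta\}$. Let $a_i=\alpha_i(u_i)$ and $H=N^{-1}\sum_i\sigma_i\Phi_i(u_i)$.

For $\delta\le1/4$, the areas of the two discs are bounded below and differ by $O(\delta)$. Lemma 10 thus gives $\|\mathbb EH\|\le C\delta$. Independence gives $\mathbb E\|H-\mathbb EH\|^2\le C/N\le C\delta^2$.

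For $m$ large, we can therefore fix an outcome in which each sign occurs at least $N/3$ times, and
$$
\|H\|\le C\delta,\qquad\sigma_if(a_i)\ge\delta/2\quad\text{for all }i.\tag{6}
$$

**Step 3: two spare points.** To preserve the sign change in (5), we leave out one point of each label. This is a leave-one-out argument in the spirit of Jaakkola and Haussler (1999).

For $\epsilon=\pm1$, let $v^\epsilon=v_{\epsilon\sigma}$ be given by Lemma 9 with $A=\{a_i\}$, and let $\tau^\epsilon$ be its coefficients. The function $2\epsilon Mf+f_4$ is feasible, so
$$
\eta\sum_i|\tau_i^\epsilon|\le\|v^\epsilon\|^2\le CM^2 .
$$
Hence there are indices $i_+,i_-$ with opposite labels at which $|\tau_i^{+}|+|\tau_i^{-}|\le CM^2/(\eta N)=C\eta/D^2$. Fix $D$ so that this bound is at most $\eta/4$.

Let $\tilde v^\epsilon$ solve the same problem without these two constraints, and put $r=v^\epsilon-\tilde v^\epsilon$. Optimality of $\tilde v^\epsilon$ gives $\langle\tilde v^\epsilon,r\rangle\ge0$. At every retained point $b$, we have $\tau^\epsilon_br(b)\le0$. Therefore
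$$
\|r\|^2\le\langle v^\epsilon,r\rangle\le\big(|\tau^\epsilon_{i_+}|+|\tau^\epsilon_{i_-}|\big)\|r\|\le\frac\eta2\|r\| .
$$
It follows that $\epsilon\sigma_i\tilde v^\epsilon(a_i)\ge\eta/2$ for all $i$, including $i_\pm$.

By Lemma 9, we can choose $\epsilon$ so that $v=\tilde v^\epsilon$ is aligned on a set $S\cup\{x\}$. Then $v(x)=1$ and $|v|=\eta$ on $S$. Call its coefficients $\tau$.

**Step 4: amplification.** We have $\epsilon\langle v,H\rangle\ge\eta/4$, so $\|v\|\ge cM$ by (6). Also $\tau_x=\langle f_4,v\rangle\le CM$. Using $f(x)=0$, (6), and $\|v\|^2=\tau_x+\eta\sum_i|\tau_i|$, we get
$$
\epsilon\langle f,v\rangle\ge\frac\delta2\sum_i|\tau_i|=\frac{\|v\|^2-\tau_x}{2M}\ge cM-C .
$$
The function $f$ is a combination, with bounded coefficients, of a fixed finite set of sections centered in $Q\cup E\cup\{x\}$. For $M$ large, some $w\in Q$ therefore satisfies $|v(w)|\ge cM$.

**Step 5: update.** Let $e=t(x)-s(x)$, which is nonzero. At each $a\in S$, add to $t$ a dilate of a fixed smooth bump, of height $v(a)e$ and radius $c'/m$. For $c'$ small and $m$ large, the supports are disjoint, lie in $\Omega$, and avoid $E$, $x$ and $a_{i_\pm}$. The correction has $C^\beta$ norm at most
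$$
C\eta m^\beta=CMD\,m^{\beta-(d-5)/2},
$$
which tends to zero as $m\to\infty$.

Append the block $S\cup\{x\}$. Since $t=s$ on $S$ before the correction, Lemma 8 makes the $t$-component of the arc equal to the segment from $s$ to $s+ve$. On an initial fraction of this segment, independent of $M$, the absolute value at $x$ exceeds $1/8$. For $M$ large, the absolute value at $w$ exceeds $1/8$ on the rest.

The point $w$ is not an atom, since $|v|\le1$ on the atoms once $\eta\le1$. The new residual equals $-e\,v(a_{i_\pm})$ at the two spare points, so it takes both signs. Thus (5) holds with $w$ in place of $x$. The index before each block is good, and Lemma 7 completes the proof. ∎

## Appendix F. Proof of Theorem 6

**Cardinal functions.** Following Yarotsky (2013), we use the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980). For real diagonal $N\times N$ matrices $X$ and $Y$, it reads
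$$
\det\big(e^{2\gamma x_iy_j}\big)=C_{N,\gamma}\prod_{i<j}(x_i-x_j)(y_i-y_j)\int_{U(N)}e^{2\gamma\operatorname{Tr}(XUYU^*)}\,dU,\qquad C_{N,\gamma}>0 .
$$
When all entries lie in $[0,1]$, moving one $x_i$ changes the trace by at most $1$. Cramer's rule then gives, for finite $A\subset[0,1]$ and $w\in[0,1]$,
$$
\omega_a^A(w)=\vartheta\prod_{b\in A\setminus\{a\}}\frac{w-b}{a-b},\qquad\text{for some }\vartheta\in[e^{-3\gamma},e^{3\gamma}].\tag{7}
$$

**Interpolating a constant.** Suppose that $|A|=N$ and that all gaps in $A$ are at least $N^{-3}$. By (7), the Lebesgue function is at most $e^{3\gamma}N^{3N}$.

Let $\varphi(x)=e^{-\gamma x^2}\sum_{i\le4N}(\gamma x^2)^i/i!$. The kernel has the features $e^{-\gamma x^2}x^l\sqrt{(2\gamma)^l/l!}$. On these features, the coefficients of $\varphi$ are $\binom{2i}{i}^{1/2}2^{-i}\le1$. Hence $\|\varphi\|^2\le4N+1$. Moreover, $|1-\varphi|\le\gamma^{4N+1}/(4N+1)!$ on $[0,1]$. Therefore
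$$
\|I_A1\|_\infty\le\|\varphi\|+e^{3\gamma}N^{3N}\|1-\varphi\|_\infty\le C_\gamma\sqrt N.\tag{8}
$$

**The chain.** Give the label $-1$ to $p=1/4$, and the label $+1$ to all other atoms. The interpolant of the labels is then $I_A1-2\omega_p^A$. We use the points $a_i=1/(8i)$ and $x_j=3/4+1/(4j)$ for $i,j\ge1$, and one point $x_0\in(1/8,1/4)$ chosen below.

Let $A$ consist of $p$, of $a_1,\dots,a_N$, of $x_1,\dots,x_j$ with $j\ge0$, and possibly of $x_0$. Let $w\in\{x_{j+1},x_{j+2}\}$. In the product (7) for $\omega_p^A(w)$:

- each $a_i$ contributes a factor at least $3$;
- $x_0$ contributes a factor at least $1$;
- $x_1,\dots,x_j$ contribute a positive factor that does not depend on $N$.

So, for some $c_j>0$, whenever the gaps in $A$ are at least $|A|^{-3}$,
$$
(I_A1-2\omega_p^A)(w)\le C_\gamma\sqrt{N+j+2}-c_j3^N.\tag{9}
$$

The chain consists of the singletons $p,a_1,a_2,\dots$, among which we insert the points $x_j$. All its arcs are segments, by Lemma 8.

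First choose $N_0\ge8$ so that (9) is negative for $j=0$ and all $N\ge N_0$. The finitely many arcs up to $a_{N_0}$ are negative at $p$. Choose $x_0$ so close to $p$ that they are also negative at $x_0$.

Then insert $x_0$ and $x_1$, in this order, after $a_{N_1}$, and insert $x_j$ after $a_{N_j}$ for $j\ge2$. Take $N_0<N_1<N_2<\cdots$ growing so fast that, from $a_{N_0}$ on, the gap condition always holds and (9) is always negative.

Every later arc has both ends negative at a common point. This point is $x_{j+2}$ for the arc that adds $x_{j+1}$, where $j\ge0$. For any other arc, it is the first $x_j$, with $j\ge1$, that has not yet been added. Hence the index before each $x_j$, $j\ge1$, is good.

The atom $p$ is at positive distance from all the others, so the labels extend to a continuous conditional law. All blocks are singletons, and Lemma 7 gives $\mathcal E_n^{\rm or}\ge c/n$ for infinitely many $n$. ∎
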